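# Is LSQR Easier to Precondition than GMRES? An Answer in Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epperly, Greenbaum, and Nakatsukasa asked whether good preconditioners are easier to design for LSQR or for GMRES. This paper measures the difficulty by the number of bits needed to specify a preconditioner that reaches relative residual $1/(2n)$ in $T$ steps. The setting is exact arithmetic, worst-case complex $n\times n$ matrices of condition number at most $\kappa$, and large $T\le n/(\log n)^6$. Each method wins in one regime. For $\kappa=2$, GMRES needs $\Omega(n^2/(\log T)^3)$ bits, whatever the structure of the preconditioner, while unpreconditioned LSQR converges in $O(\log n)$ steps. For $\kappa\ge n$ and $\log T\,(\log\log T)^2=o(\log\kappa)$, the order is reversed: the optimal size is asymptotic to $n^2\log_2\kappa/(\log T)^2$ for GMRES and to twice that for LSQR.

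**Key words.** linear system, preconditioning, GMRES, LSQR, lower bound, random matrix

**MSC codes.** 65F08, 65F10, 60B20

## 1. Introduction

GMRES and LSQR are incomparable: each is fast on some matrices for which the other is very slow [14]. In practice, however, neither method is applied to the matrix it is given. The user first chooses a preconditioner, so the comparison that matters is between the two methods after this choice has been made as well as possible.

Epperly, Greenbaum, and Nakatsukasa [6, §2.3] raised this comparison as a question and argued in favor of LSQR. For LSQR, it is enough to bring $AP^{-1}$ near the unitary group, which is a large target. For GMRES, one usually aims for the identity. Lazzarino, Nakatsukasa, and Zerbinati [12] make the same argument for discretized differential equations.

Testing this argument requires a lower bound that holds against every possible design. This paper proves such bounds. They confirm the argument in a strong form when the matrix is well-conditioned, and they reverse its conclusion when the matrix is ill-conditioned and few iterations are allowed.

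### 1.1. Our approach: Counting bits

Without a budget, $P=A$ is perfect for both methods. We therefore charge a preconditioner for the length of its description.

A *preconditioner* is a pair $(P_{\rm L},P_{\rm R})$ of invertible matrices, and $X=P_{\rm L}^{-1}AP_{\rm R}^{-1}$ is the preconditioned matrix. A *residual polynomial* is a polynomial $p$ of degree at most $T$ with $p(0)=1$.

**Definition 1.1.** A preconditioner is *GMRES-good* for $A$ if, for every $b$, some residual polynomial satisfies $\|p(X)b\|\le\varepsilon\|b\|$. It is *LSQR-good* if the same holds with $p(XX^*)$ in place of $p(X)$.

Consider the shortest list of preconditioners that contains a GMRES-good one for every $A\in\mathbb C^{n\times n}$ with $\operatorname{cond}(A)\le\kappa$. Let $\mathsf B_{\rm GMRES}$ be the base-2 logarithm of its length. Define $\mathsf B_{\rm LSQR}$ in the same way.

A preconditioner is thus good when the method reaches tolerance $\varepsilon$ within $T$ steps in exact arithmetic. Norms are Euclidean or spectral, and logarithms are natural unless marked. We assume

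$$
T\le n/(\log n)^6,\qquad \varepsilon\le 1/(2n). \tag{1.1}
$$

### 1.2. What does the model cover?

The rule that turns a bit string into a preconditioner is arbitrary, and so is the computation that selects the string. Incomplete factorizations, sparse approximate inverses, hierarchical matrices, and learned linear preconditioners are all covered, applied on either side or on both.

The one restriction is that the string must determine the preconditioner. A preconditioner that reuses entries of $A$ is charged for them. The model counts information and not setup time.

### 1.3. Our main theorems

**Theorem 1.2 (Where LSQR is easier).** *There are absolute constants $c,T_0>0$ such that, if $\kappa\ge2$, $T\ge T_0$, and (1.1) holds, then*

$$
\mathsf B_{\rm GMRES}\ \ge\ c\,\frac{n^2(\log\kappa)^2}{(\log T)^2\,\log(\kappa T)}.
$$

By comparison, the Chebyshev bound gives $\mathsf B_{\rm LSQR}=0$ as soon as $T\ge\frac\kappa2\log(2/\varepsilon)$.

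The case $\kappa=2$ describes a system that has already been preconditioned almost perfectly for LSQR. The theorem says that adapting it to GMRES can still take nearly as many bits as a dense matrix.

> On matrices of condition number at most 2, no preconditioning scheme with $o(n^2/(\log n)^3)$ bits makes GMRES always reach tolerance $1/(2n)$ within $n/(\log n)^6$ steps.

The bound is optimal up to the power of $\log T$. For $\kappa=2$ and $T\ge(\log(1/\varepsilon))^2$, we also prove

$$
\mathsf B_{\rm GMRES}=O\big(n^2(\log\log T)^3/\log T\big). \tag{1.2}
$$

When $T$ is much smaller than $\kappa$, we determine both quantities asymptotically.

**Theorem 1.3 (Where GMRES is easier).** *Let $T\to\infty$ with (1.1), $\varepsilon\ge\kappa^{-O(1)}$, and $\log T\,(\log\log T)^2=o(\log\kappa)$. Then*

$$
\mathsf B_{\rm GMRES}=(1+o(1))\,\frac{n^2\log_2\kappa}{(\log T)^2},\qquad
\mathsf B_{\rm LSQR}=(2+o(1))\,\frac{n^2\log_2\kappa}{(\log T)^2}.
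$$

*Right preconditioners attain both values.*

Since $T$ enters through its logarithm, the factor 2 is a polynomial gap in iteration counts. Suppose in addition that $T\le n^{2/3}$, fix $0<\eta<1$, and apply the theorem to LSQR with $T^{\sqrt2-\eta}$ steps.

> In this regime, a budget that suffices for $T$ steps of GMRES does not suffice for $T^{\sqrt2-\eta}$ steps of LSQR.

Several questions remain open. We do not treat real matrices, locate the crossover between the two regimes, or find the exact power of $\log T$ for bounded $\kappa$. Our upper bounds are existence results, and we do not claim a fast construction.

### 1.4. Related work

*Comparisons without preconditioning.* Nachtigal, Reddy, and Trefethen [14] gave the classical examples separating GMRES from methods based on the normal equations. Dereziński, Epperly, and Meyer [4] proved that a solver needs $\Omega(\kappa\log(1/\varepsilon))$ products with $A$ and its adjoint. Without the adjoint, it needs $\Omega(n)$ products even for $\kappa=1$. Chen, Epperly, Mahoney, Meyer, and Urschel [3] treat spectra confined to a sector. In these lower bounds the solver receives no precomputed description of the particular matrix. Ours apply only to Krylov methods, but they allow nearly $n^2$ bits of arbitrary preprocessing.

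*Limits of preconditioning.* Negative results are known for particular families, such as multilevel circulants [16]. On the positive side, it is well known that a preconditioner can succeed by producing several eigenvalue clusters [13]. The link between Krylov convergence and potential theory is surveyed in [5].

*Tools.* We use the harmonic analysis of unitarily invariant random matrices, in particular the eigenvalue formula of Kieburg and Kösters [10]. The exact singular value density in Section 3.5 is a variant of formulas for the randomized Horn problem [8, 11]. The ensemble $H_t$ below comes from Brownian motion on the general linear group; see [9]. We also use Onsager's smearing of point charges [15], Carleman's differential inequality [2], and a block companion form in the spirit of Arnold's versal deformations [1].

### 1.5. Main ideas and outline

The proofs rest on three ideas.

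1. For a suitable random $A$ and any fixed preconditioner, the preconditioned spectrum is dominated by a gas of repelling charges on a cylinder. A preconditioner can lengthen the region that the gas occupies but cannot shorten it.
2. A spectrum on which a residual polynomial is small has high energy, so it is very improbable.
3. In the regime of Theorem 1.3, the resulting bound is attained by tight clusters at widely separated scales. These preconditioners do not aim to reduce the condition number.

Section 2 explains the rates informally. Section 3 proves the lower bounds, and Section 4 proves the upper bounds.

## 2. LSQR versus GMRES

This section is heuristic and is not used in the proofs. Write $\tau=\log T$.

### 2.1. Why LSQR wins for well-conditioned matrices

The eigenvalues of a random matrix of condition number 2 fill a ring around the origin. A fixed preconditioner can widen this ring but cannot remove it.

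For GMRES to converge, a channel must be cleared through the ring. A polynomial of degree $T$ can exploit a channel only if its width is at least about $1/\tau$. Such a channel consists of $\tau$ holes, each missing $n/\tau^2$ eigenvalues, and the energy of a hole is the square of its missing charge. The total is $n^2/\tau^3$.

### 2.2. Why GMRES wins for ill-conditioned matrices

Now let the spectrum occupy a logarithmic range $R\gg\tau$. Gather it into $k$ clusters of relative width $e^{-w}$. A polynomial of degree about $\exp\sqrt{kR/w}$ is small on all of them. Forming the clusters takes $k$ blocks of order $m=n/k$. If each block costs $m^2w$, the total cost is $n^2w/k=n^2R/\tau^2$.

For LSQR, each block need only be made unitary, which imposes $m^2$ real conditions. Making it the identity would impose $2m^2$. This is the saving identified in [6].

GMRES, however, has a saving of the same size. Its blocks need only be the identity plus a nilpotent matrix, and this also costs about $m^2w$. The comparison is therefore decided by the range $R$. It is $\log\kappa$ for GMRES, and squaring the singular values makes it $2\log\kappa$ for LSQR.

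## 3. Analysis: Lower bounds

### 3.1. Notation and assumptions

Throughout, $\tau=\log T$ and $L=\log\kappa$. Asymptotic notation refers to any sequence of parameters with $T\to\infty$ that satisfies the stated hypotheses. In this section we assume (1.1) and $\kappa\ge2$. Put

$$
\mathcal E(R)=\frac{R^2}{\tau^2(R+\tau)}.
$$

A vector is *ordered* if its entries are nonincreasing. We write $x_{ij}=x_i-x_j$ and $\Delta(x)=\prod_{i<j}x_{ij}$, and we define $\rho_i=(n+1)/2-i$.

For invertible $X$, let $s(X)$ be the ordered vector of the numbers $\log\sigma_i(X)^2$. Let $r(X)$ be the vector of the numbers $\log|U_{ii}|^2$, where $X=QU$ is a QR factorization. A random matrix is *bi-invariant* if its law is unchanged by unitary multiplication on either side. The Harish-Chandra–Itzykson–Zuber integral over Haar unitary $W$ is

$$
\mathcal I(\xi,s)=\mathbb E\exp\operatorname{tr}\big(\operatorname{diag}(\xi)W\operatorname{diag}(s)W^*\big)=\frac{\Delta(\rho)\det[e^{\xi_is_j}]}{\Delta(\xi)\Delta(s)}.
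$$

We import the following facts; see [10, §§2–3].

**Fact 3.1 (Bi-invariant matrices).** *Let $X$ and $X'$ be independent, invertible, and bi-invariant.*

*(a) (Gelfand–Naimark.) $\mathbb E[e^{\langle\xi-\rho,r(X)\rangle}\mid s(X)=s]=\mathcal I(\xi,s)/\mathcal I(\rho,s)$ for all $\xi\in\mathbb C^n$.*

*(b) The vector $r(XX')$ has the law of $r(X)+r(X')$.*

*(c) Suppose that $X$ has a density, and let $\varrho$ be the density of $r(X)$. The eigenvalues $z_i=e^{x_i/2+\mathrm i\theta_i}$ of $X$, with $x$ ordered, have density $\varrho(x)\prod_{i<j}|1-z_j/z_i|^2$ with respect to $dx\,d\theta/(2\pi)^n$.*

Part (b) holds because the diagonals of triangular factors multiply. Part (c) is the comparison of the Jacobians of the Schur and QR decompositions. The right side of (a) is symmetric in $\xi$, so

$$
e^{-\langle\rho,y\rangle}\,\mathbb P\{r(X)\in dy\}\ \text{ is invariant under permutations of } y. \tag{3.1}
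$$

Let $G$ be a Hermitian matrix with density proportional to $e^{-\operatorname{tr}G^2/2}$. Let $H_t$ be the bi-invariant matrix for which $s(H_t)$ is the spectrum of $Y=t\operatorname{diag}(\rho)+\sqrt t\,G$.

The density of $Y$ is a unitarily invariant function times $e^{\operatorname{tr}(\operatorname{diag}(\rho)Y)}$. Given the spectrum, the diagonal of $Y$ therefore has the transform in Fact 3.1(a), and so it has the law of $r(H_t)$. Moreover, $\|G\|\le3\sqrt n$ with probability $1-o(1)$. Hence

$$
r(H_t)\sim\mathcal N(t\rho,tI),\qquad \mathbb P\{\log\operatorname{cond}(H_t)\le nt/2+3\sqrt{nt}\}=1-o(1). \tag{3.2}
$$

### 3.2. Main result

**Theorem 3.2 (A fixed preconditioner is rarely good).** *For each method there is a random matrix $A$, with $\operatorname{cond}(A)\le\kappa$ with probability $1-o(1)$, for which the following holds uniformly over all fixed preconditioners.*

*(a) The preconditioner is GMRES-good with probability at most $\exp(-cn^2\mathcal E(L))$, where $c>0$ is absolute. If $\tau=o(L)$, one can take $c=1-o(1)$.*

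*(b) If $L\to\infty$ and $\tau\log L=o(L)$, it is LSQR-good with probability at most $\exp(-(2-o(1))n^2L/\tau^2)$.*

A union bound over the list gives Theorem 1.2 and the lower bounds in Theorem 1.3. The hypothesis of Theorem 1.3 implies $\tau\log L=o(L)$, as one sees by treating $L\le\tau^3$ and $L>\tau^3$ separately.

### 3.3. Roadmap

Let $z_i=e^{s_i+\mathrm i\theta_i}$, $i=1,\dots,n$, be distinct points with $s$ ordered. Call them *admissible* if some residual polynomial has $|p(z_i)|\le1/2$ for all $i$. Call $a\in\mathbb R^n$ *$R$-spaced* if $a_i-a_{i+1}\ge R/n$ for all $i$. Define the confinement and repulsion energies

$$
\mathcal G=\frac{\|s-a\|^2}{nR},\qquad \mathcal S=-\frac2{n^2}\sum_{i<j}\log|1-z_j/z_i|.
$$

The core of the argument is a deterministic inequality.

**Lemma 3.3 (Admissible spectra have high energy).** *Let $R$ be bounded below by a positive constant. If $z$ is admissible and $a$ is $R$-spaced, then*

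$$
\mathcal G+\mathcal S\ge(c-o(1))\,\mathcal E(R),
$$

*where $c>0$ is absolute. If $\tau=o(R)$, one can take $c=1$.*

For GMRES, Fact 3.1(c) converts energy into probability. For LSQR, we use the next lemma.

**Lemma 3.4 (Density of singular values).** *Let $R\to\infty$ with $\tau\log R=o(R)$, and put $t=R/n$. Let $A=A_0H_{1/n}$, where $A_0$ is an independent bi-invariant matrix with $s(A_0)=t\rho$. For any fixed preconditioner, the density of $s(X)$ is at most*

$$
\mathcal K(s)\exp\Big(-n^2(\mathcal G+\mathcal S)+n^2\,o(\mathcal G+R/\tau^2)\Big).
$$

*Here $z_i=e^{s_i}$, the vector $a$ is $R$-spaced and depends on $s$, and $\int\mathcal K\le\exp(O(n\log(nR)))$.*

The matrix $A_0$ has Haar singular vectors and logarithmically spaced singular values. It is the complex version of the test matrix used in [6].

### 3.4. Proof of Lemma 3.3

We work on the cylinder with coordinate $\zeta=s+\mathrm i\theta=\log z$. A bar denotes the mean over $\theta$, and

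$$
\mathcal D(\varphi)=\frac1{2\pi}\iint|\nabla\varphi|^2\,ds\,d\theta .
$$

Write $\mathcal E=\mathcal E(R)$, and note that $R/\tau^3=O(\mathcal E)$. We may assume $\mathcal G+\mathcal S\le\mathcal E$, since otherwise there is nothing to prove. Fix a residual polynomial $p$ with $|p(z_i)|\le1/2$.

**Step 1: Smearing the charges.** We have $\mathcal S=n^{-2}\sum_{i\ne j}k(\zeta_i-\zeta_j)$, where

$$
k(\zeta)=-\log|1-e^{-|s|+\mathrm i\theta}|=-\log|2\sinh(\zeta/2)|+|s|/2 .
$$

Put $\Lambda=TR\tau^2$. Call $\zeta_i$ *exceptional* if it lies within $e^{-2\Lambda}$ of a root of $p(e^\zeta)$, and let $x$ be the fraction of exceptional points. Spread the mass $1/n$ of each point uniformly over a circle centered at that point. Use radius $e^{-\Lambda}$ for exceptional points and $e^{-3\Lambda}$ for the others. Call the resulting probability measure $\mu$.

On a nonexceptional circle, each linear factor of $p$ changes by a factor $1+O(e^{-\Lambda})$. Hence $|p|\le3/4$ there.

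The function $-\log|2\sinh(\zeta/2)|$ is superharmonic, so smearing increases the interaction of any pair by at most $e^{-\Lambda}$. Each self-interaction is $O(\Lambda)$. For two exceptional points near the same root, smearing lowers the interaction from at least $2\Lambda-1$ to at most $\Lambda+1$. There are at least $(xn)^2/T-xn$ such ordered pairs. Therefore $\mathcal S_\mu:=\iint k(\zeta-\zeta')\,d\mu\,d\mu$ satisfies

$$
\mathcal S_\mu+\tfrac12x^2R\tau^2\le\mathcal S+O(\Lambda/n+e^{-\Lambda})=\mathcal S+o(\mathcal E). \tag{3.3}
$$

The last step uses $T\tau^5=o(n)$, which follows from (1.1).

The kernel $k/2\pi$ inverts the negative Laplacian on functions of zero angular mean. Thus $\mathcal S_\mu=\mathcal D(k*\mu)\ge0$. For bounded, locally Lipschitz $\varphi$, integration by parts and the Cauchy–Schwarz inequality give

$$
\Big|\int(\varphi-\bar\varphi)\,d\mu\Big|\le\mathcal D(\varphi-\bar\varphi)^{1/2}\,\mathcal S_\mu^{1/2}. \tag{3.4}
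$$

We also see from (3.3) that $\mathcal S\ge-o(\mathcal E)$, so $\mathcal G\le2\mathcal E$.

**Step 2: Duality.** Let $\nu$ spread mass $1/n$ uniformly over each interval $[a_i,a_i+R/n]$. Its density is at most $1/R$. Let $F_\nu$ and $F_\mu$ be the distribution functions of $\nu$ and of the $s$-marginal of $\mu$. Let $Q_\nu$ and $Q_\mu$ be their quantile functions.

We have $|y-F_\nu(s)|\le|Q_\nu(y)-s|/R$. Integrating twice this inequality over the region between the graphs of $F_\mu$ and $F_\nu$ gives

$$
\int(F_\mu-F_\nu)^2ds\le\frac1R\int_0^1(Q_\mu-Q_\nu)^2dy\le\frac{\big(\sqrt{R\mathcal G}+R/n+e^{-\Lambda}\big)^2}{R}=\mathcal G+o(\mathcal E). \tag{3.5}
$$

Suppose that $0\le\varphi\le\tau\sqrt R$ and that $\varphi=0$ wherever $|p|\le3/4$. Then

$$
\int\bar\varphi\,d\nu=\int\bar\varphi'\,(F_\mu-F_\nu)\,ds+\int(\bar\varphi-\varphi)\,d\mu+\int\varphi\,d\mu ,
$$

and the last term is at most $x\tau\sqrt R$. Also $\mathcal D(\varphi)=\int\bar\varphi'^2ds+\mathcal D(\varphi-\bar\varphi)$. Combining (3.3)–(3.5) by Cauchy–Schwarz yields

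$$
\Big(\int\bar\varphi\,d\nu\Big)^2\le(\mathcal D(\varphi)+2)\,\big(\mathcal G+\mathcal S+o(\mathcal E)\big). \tag{3.6}
$$

It remains to construct a good test function $\varphi$.

**Step 3: Carleman's inequality.** Let $u=\max\{0,\log(4|p|/3)\}$ and $g=(\overline{u^2})^{1/2}$. Let $e^\omega$ be the smallest modulus of a root of $p$. Jensen's formula gives

$$
g(s)\ge\bar u(s)\ge c_0+(s-\omega)_+,\qquad c_0=\log(4/3). \tag{3.7}
$$

The function $u^2$ is locally $C^{1,1}$, with Laplacian $2|\nabla u|^2$. Therefore $gg''+g'^2=\overline{u_s^2}+\overline{u_\theta^2}$ almost everywhere. Since $g'^2\le\overline{u_s^2}$,

$$
gg''\ge\overline{u_\theta^2}. \tag{3.8}
$$

In particular $g$ is convex. It is bounded at $-\infty$ and asymptotic to $s\deg p$ at $+\infty$, so $0\le g'\le T$.

Fix $0<\eta\le1/10$ and put $v=\eta+\tau/(\eta R)$. We bound the length of the set where $g''>2v^2g$ by considering two cases.

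- Where $g'>vg$, we have $c_0\le g<T/v$ and $(\log g)'>v$.
- Where $g'\le vg$ and $g''>2v^2g$, we have $(\log(g'+c_0v))'>v$.

Both logarithms are monotone, so each of these sets has length at most $v^{-1}\log(1+T/(c_0v))$. For large $T$, it follows that

$$
\nu\{g''>2v^2g\}\le3\tau/(vR)\le3\eta. \tag{3.9}
$$

Off this set, (3.8) gives $\max_\theta u^2\le g^2+\int|uu_\theta|\,d\theta\le(1+9v)g^2$. With $W=\sqrt{1+9v}$, we conclude that there

$$
u\le Wg\qquad\text{and}\qquad\bar u\ge g/W. \tag{3.10}
$$

**Step 4: The test function.** Put $J(s)=\int_s^\infty g^{-2}$, $J_0=\tau^5/R$, and $J_1=2/(RT^2)$. Define

$$
f=\min\big\{T\sqrt R\,J,\ \sqrt{2J},\ \sqrt{2J_0}\big\},\qquad \varphi=\min\{fu,\ \tau\sqrt R\}.
$$

The three branches of $f$ are used for $J\le J_1$, for $J_1\le J\le J_0$, and for $J\ge J_0$, respectively. Step 3 gives

$$
\overline{|\nabla(fu)|^2}=f'^2g^2+(f^2gg')'.
$$

The function $f^2gg'$ tends to zero at both ends of the line. Truncation does not increase $\mathcal D$, so

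$$
\mathcal D(\varphi)\le\int f'^2g^2\,ds=\int\Big(\frac{df}{dJ}\Big)^2dJ=2+\tfrac12\log\frac{J_0}{J_1}=(1+o(1))\tau. \tag{3.11}
$$

We claim that $\nu\{J>J_0\}=o(1)$. From $1/2\le|p(z_n)-1|\le\exp(Te^{s_n-\omega})-1$ we get $\omega\le s_n+\tau+1$. Let $s\ge s_n+3R/\tau$.

- If $R\le\tau^2$, then (3.7) gives $J(s)=O(\tau)\le J_0$.
- If $R>\tau^2$, then $s-\omega\ge R/\tau$, and (3.7) gives $J(s)\le\tau/R\le J_0$.

Next, $F_\mu$ vanishes to the left of $s_n-e^{-\Lambda}$. The left side of (3.5) is therefore at least $\frac R3F_\nu(s_n-e^{-\Lambda})^3$. Since $\mathcal G\le2R/\tau^2$, we get $F_\nu(s_n+3R/\tau)=o(1)$, which proves the claim.

Let $\Omega=\{J\le J_0,\ g''\le2v^2g\}$. By (3.9) and the claim, $\nu(\Omega)\ge1-3\eta-o(1)$.

Put $\psi=\min\{fg,\sqrt R\}$. Since $W\le\tau$ for large $T$, (3.10) shows that $\varphi\ge\psi u/g$ and $\bar\varphi\ge\psi/W$ on $\Omega$. The bound $g'\le T$ implies $gJ\ge1/T$, so $\psi=\sqrt R$ wherever $J\le J_1$. Consequently,

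$$
\int_\Omega\psi^{-2}d\nu\le\frac1R+\frac1R\int_{J_1\le J\le J_0}\frac{ds}{2Jg^2}=(1+o(1))\frac\tau R .
$$

Hölder's inequality now gives

$$
\int\bar\varphi\,d\nu\ge\frac1W\,\nu(\Omega)^{3/2}\Big(\int_\Omega\psi^{-2}d\nu\Big)^{-1/2}\ge\frac{(1-3\eta)^{3/2}-o(1)}{W}\sqrt{\frac R\tau}.
$$

Substituting this bound and (3.11) into (3.6), we obtain

$$
\mathcal G+\mathcal S\ge\frac{(1-3\eta)^3}{1+9\eta+9\tau/(\eta R)}\cdot\frac R{\tau^2}-o(\mathcal E).
$$

The choice $\eta=1/10$ proves the first assertion. When $\tau=o(R)$, taking $\eta$ arbitrarily small proves the second. ∎

### 3.5. Proof of Lemma 3.4

**Step 1: An exact formula.** Replace $P_{\rm L}^{-1}$ and $P_{\rm R}^{-1}$ by independent bi-invariant matrices with the same singular values. This does not change the law of $s(X)$.

By Fact 3.1(b), (3.1), and (3.2), the vector $r(X)$ is distributed as $r(A_0)$ plus an independent vector with density $e^{\langle\rho,y\rangle}\alpha(y)$. Here $\alpha$ is symmetric, and it is the convolution of the $\mathcal N(0,I/n)$ density with a compactly supported positive measure. Define

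$$
D(s)=\det[e^{\rho_is_j}]=e^{\langle\rho,s\rangle}\prod_{i<j}(1-e^{-s_{ij}}),\qquad
\Theta(s)=\frac1{D(t\rho)}\sum_\sigma\operatorname{sgn}(\sigma)\,\alpha(s-t\sigma\rho),
$$

where $\sigma$ ranges over permutations. The function $\Theta$ is entire and antisymmetric.

We claim that $s(X)$ has density $D\Theta$. Indeed,

$$
\int_{\rm ordered}D\Theta\,\frac{\mathcal I(\xi,s)}{\mathcal I(\rho,s)}\,ds
=\frac{\Delta(\rho)}{\Delta(\xi)}\int_{\mathbb R^n}\Theta\,e^{\langle\xi,s\rangle}ds
=\frac{\mathcal I(\xi,t\rho)}{\mathcal I(\rho,t\rho)}\int\alpha\,e^{\langle\xi,y\rangle}dy
=\mathbb E\,e^{\langle\xi-\rho,r(X)\rangle}.
$$

By Fact 3.1(a), the law of $s(X)$ has the same transform. For imaginary $\xi$, this transform is the Fourier transform of a unitarily invariant measure on Hermitian matrices. That measure is finite because $\mathcal I(\rho,s)\ge1$. Uniqueness of Fourier transforms proves the claim.

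**Step 2: The choice of $a$.** Fix an ordered $s$. Let $y$ be the projection of $s-t\rho$ onto the cone of ordered vectors. Put

$$
a=t\rho+y,\qquad e=s-a,\qquad \xi=\rho+e/t=(s-y)/t .
$$

Then $a$ is $R$-spaced and $\langle e,y\rangle=0$. By the optimality conditions, the partial sums $e_1+\dots+e_j$ are nonpositive, and they vanish for $j=n$ and whenever $y_j>y_{j+1}$.

The vector $\xi$ is ordered. If $y_j=y_{j+1}$, then $\xi_j\ge\xi_{j+1}$ because $s_j\ge s_{j+1}$. Otherwise it holds because $e_j\ge0\ge e_{j+1}$. Thus $\xi$ is majorized by $\rho$, and so it lies in the convex hull of the vectors $\sigma\rho$. Moreover,

$$
\langle\xi-\rho,\,s-t\rho\rangle=\|e\|^2/t=n^2\mathcal G. \tag{3.12}
$$

**Step 3: Bounding $\Theta$.** By convexity, $\alpha(v)\le e^{-\langle\xi,v\rangle}\hat\alpha(v)$, where $\hat\alpha(v)=\sum_\sigma e^{\langle\sigma\rho,v\rangle}\alpha(v)$. The function $\hat\alpha/n!$ is a mixture of Gaussian densities of covariance $I/n$. Hence

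$$
\mathcal K(s):=n!\sup_{\|v-s\|_\infty\le R}\hat\alpha(v)\qquad\text{satisfies}\qquad\int\mathcal K\le n!^2(1+R\sqrt n)^n .
$$

We use four elementary estimates:

- $|\alpha(v+\mathrm iv')|\le\alpha(v)e^{n\|v'\|^2/2}$;
- $\langle\xi,\sigma\rho\rangle\le\langle\xi,\rho\rangle$;
- $|\langle\xi,\rho\rangle|\le n^3$;
- $D(t\rho)\ge\exp(t\|\rho\|^2-\pi^2n/(6t))$.

Together with (3.12), they show that for complex $\zeta$ with $|\zeta|=1/R$,

$$
e^{\langle\rho,s\rangle}\,|\Theta(s+\zeta\rho/n)|\le\mathcal K(s)\exp\big(-n^2\mathcal G+O(n^2/R)\big).
$$

By antisymmetry, the entire function $\zeta\mapsto\Theta(s+\zeta\rho/n)$ is divisible by $\prod_{i<j}(s_{ij}+\zeta(j-i)/n)$. Jensen's formula on the disc $|\zeta|\le1/R$ therefore gives

$$
D(s)\Theta(s)\le\mathcal K(s)\,e^{-n^2\mathcal G+O(n^2/R)}\prod_{i<j}(1-e^{-s_{ij}})\min\Big\{1,\frac{nRs_{ij}}{j-i}\Big\}. \tag{3.13}
$$

**Step 4: Recognizing $\mathcal S$.** We replace each minimum in (3.13) by $1-e^{-s_{ij}}$, which turns the product into $e^{-n^2\mathcal S}$. Put $\ell=\log R$.

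If $s_{ij}>\ell$, the replacement loses a factor of at most $e^{2/R}$. Otherwise $s_{ij}\le(1+\ell)(1-e^{-s_{ij}})$, and it loses at most $R^3\max\{1,n/(R(j-i))\}$. The logarithm of the total loss is thus $O(n^2/R+\ell N)$, where $N$ is the number of pairs with $s_{ij}\le\ell$.

Each such pair satisfies $(j-i)R/n\le\ell+2\max\{|e_i|,|e_j|\}$. Charging the pair to the index that attains the maximum gives

$$
N\le\frac{2n}R\sum_i(\ell+2|e_i|)=O\big(n^2(\ell/R+\sqrt{\mathcal G/R})\big).
$$

Since $\tau\ell=o(R)$, each of $1/R$, $\ell^2/R$, and $\ell\sqrt{\mathcal G/R}$ is $o(\mathcal G+R/\tau^2)$. ∎

### 3.6. Proof of Theorem 3.2

First, a good preconditioner makes the spectrum admissible. Let $w_1,\dots,w_n$ be unit left eigenvectors of $X$ for GMRES, or of $XX^*$ for LSQR. A uniformly random unit vector $b$ has $|w_i^*b|<1/n$ with probability at most $(n-1)/n^2$. Hence some unit $b$ has $|w_i^*b|\ge1/n$ for all $i$. Its residual polynomial satisfies $|p(z_i)|\le n\varepsilon\le1/2$ at every eigenvalue $z_i$.

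**(a)** Define $R$ by $R+3\sqrt{2R}=L$. Then $R\asymp L$, and $R/L\to1$ as $L\to\infty$. Take $A=H_t$ with $t=2R/n$. The bound on $\operatorname{cond}(A)$ follows from (3.2).

The spectrum of $X$ has the same law as the spectrum of $AM$, where $M$ is an independent bi-invariant matrix with the singular values of $(P_{\rm L}P_{\rm R})^{-1}$. Let $\pi$ be the law of $r(M)$, and let $\gamma_t$ be the $\mathcal N(0,tI)$ density. The density of $r(AM)$ is

$$
\varrho(x)=\int\gamma_t(x-y-t\rho)\,\pi(dy)=e^{\langle\rho,x\rangle-t\|\rho\|^2/2}\int\gamma_t(x-y)\,e^{-\langle\rho,y\rangle}\pi(dy).
$$

For ordered $x$, sorting $y$ can only increase $\gamma_t(x-y)$. By (3.1),

$$
\varrho(x)\le n!\int_{y\text{ ordered}}\gamma_t(x-y-t\rho)\,\pi(dy).
$$

Put $s=x/2$ and $a=(y+t\rho)/2$. Then $a$ is $R$-spaced, and $\gamma_t(x-y-t\rho)=\gamma_t(0)e^{-n^2\mathcal G}$. By Fact 3.1(c), the eigenvalue density is at most $n!$ times an average of the functions $\gamma_t(0)e^{-n^2(\mathcal G+\mathcal S)}$. Split the exponential as

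$$
e^{-n^2(\mathcal G+\mathcal S)}=e^{-(n^2-n)(\mathcal G+\mathcal S)}\cdot e^{-n\mathcal S}\cdot e^{-n\mathcal G}.
$$

On admissible spectra, Lemma 3.3 bounds the first factor. Expanding the Vandermonde determinant gives $e^{-n^2\mathcal S}\le n!^2$, which bounds the second. Finally, $\int\gamma_t(0)e^{-n\mathcal G}dx=n^{n/2}$.

The probability of admissibility is therefore at most

$$
\exp\big(-(c-o(1))n^2\mathcal E(R)+O(n\log n)\big).
$$

The last term is negligible because $\tau\le\log n$.

**(b)** Take $A$ as in Lemma 3.4 with $R=2L-7$. By (3.2), $\operatorname{cond}(A)\le\kappa$ with probability $1-o(1)$. Here $\mathcal S\ge0$, since the $z_i$ are positive. By Lemmas 3.3 and 3.4, the density on admissible spectra is at most $\mathcal K(s)\exp(-(1-o(1))n^2R/\tau^2)$. Integrating over $s$ completes the proof. ∎

## 4. Analysis: Upper bounds

### 4.1. Main result

Let $\chi=1$ for GMRES and $\chi=2$ for LSQR.

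**Theorem 4.1 (Optimal preconditioners).** *Let $T\to\infty$ with $T\le n$ and $\tau(\log\tau)^2=o(L)$. There is a list of at most $\exp((\chi+o(1))n^2L/\tau^2)$ matrices with the following property. If $\operatorname{cond}(A)\le\kappa$, then for some $P$ in the list and some residual polynomial $p$, the matrix $X=AP^{-1}$ satisfies $\|p(X)\|\le1/\kappa$ for GMRES, or $\|p(XX^*)\|\le1/\kappa$ for LSQR.*

To finish the proof of Theorem 1.3, choose a bounded integer $C$ with $\kappa^{-C}\le\varepsilon$. Apply Theorem 4.1 with $\lfloor T/C\rfloor$ steps and use the polynomial $p^C$.

To prove (1.2), apply Theorem 4.1 with $\lfloor\sqrt T\rfloor$ steps and with $\kappa$ enlarged to $\exp(\tau(\log\tau)^3)$. Then use $p^{\lfloor\sqrt T\rfloor}$.

### 4.2. Notation and roadmap

The *cost* of a choice is the natural logarithm of the number of possibilities. It is *negligible* if it is $o(n^2L/\tau^2)$. In a real normed space of dimension $d$, specifying a point of a ball of radius $a$ to accuracy $b\le a$ costs at most $d\log(3a/b)$.

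Choose an integer $h\to\infty$ with $h\le\log\log\tau$ and $h^3\tau(\log\tau)^2=o(L)$. Put

$$
k_1=h^2\lceil\tau\rceil,\qquad\lambda=L/k_1,\qquad m=h\lceil n/(h^2k_1)\rceil .
$$

Scaling does not affect convergence, so assume $\|A\|=1$. Sort the numbers $-\log\sigma_i(A)$ into bins $[l\lambda,(l+1)\lambda)$. Cut each bin into *full* blocks of size $m$ and at most one *short* block. Recording the bin sizes has negligible cost.

Let $m_1,\dots,m_k$ be the block sizes, in order of decreasing singular values. There are $o(k)$ short blocks, and

$$
k=(1+o(1))h^3\tau,\qquad m=(1+o(1))n/k,\qquad k(\log k)^2=o(L).
$$

The singular values in block $j$ lie in $[e^{-\beta_j-\lambda},e^{-\beta_j}]$, where the numbers $0=\beta_1\le\dots\le\beta_k\le L$ are determined by the bin sizes. All block structures below refer to this partition.

The construction has a coarse stage, which separates the blocks, and a fine stage, which contracts each block to a cluster.

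**Lemma 4.2 (Coarse stage).** *At negligible cost one can specify an invertible $P_1$, a unitary $\Omega$, and $Z=\operatorname{diag}(z_jI_{m_j})$, with $0<z_{j+1}\le z_j/100$ and $\log(z_1/z_k)\le(1+o(1))L$, such that*

$$
\text{LSQR:}\quad AP_1^{-1}=QZ(I+F),\qquad\quad\text{GMRES:}\quad\Omega^*AP_1^{-1}=Y^{-1}(I+E)Z(I+F)Y .
$$

*Here $Q$ is unitary, $\|E\|,\|F\|\le2k^{-3}$, and $Y$ is diagonal and constant on blocks, with $\operatorname{cond}(Y)=\kappa^{o(1)}$.*

**Lemma 4.3 (Fine stage).** *Let $\delta=e^{-w}$, where $w\to\infty$ and $hw=o(L)$. At a further cost of $(1+o(1))n^2w/k$, one can specify $P$ so that $X=AP^{-1}$ has the following property.*

- *LSQR: Every eigenvalue of $XX^*$ is within $\delta z_j^2/4$ of some $z_j^2$.*
- *GMRES: $X=S\operatorname{diag}(z_j(I+N_j))S^{-1}$, with $\|N_j\|\le\delta/4$ and $\operatorname{cond}(S)=\kappa^{o(1)}$.*

**Lemma 4.4 (A polynomial for separated clusters).** *Let $0<x_1<\dots<x_k$, let $R\ge\log(x_k/x_1)+k\log2$, and let $w,G>0$. There is a polynomial $p$ with $p(0)=1$ and $|p|\le e^{-G}$ on all the discs $|z-x_j|\le e^{-w}x_j$, such that*

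$$
\deg p\le\frac{G\vartheta}R\,e^\vartheta,\qquad\vartheta=\sqrt{kR\,(1/w+1/G)} .
$$

### 4.3. Proof of Lemma 4.2

**Step 1: A short list of rotations.** Let $W$ be Haar unitary, with diagonal blocks $W_{11}$ and $W_{22}$ of orders $d$ and $n-d$. By the CS decomposition, these blocks have the same smallest singular value. For $d\le n/2$, the squared singular values of $W_{11}$ have the Jacobi density, proportional to $\Delta(x)^2\prod_i(1-x_i)^{n-2d}$ on $[0,1]^d$ [7, Ch. 3]. Rescaling the variables $1-x_i$ gives

$$
\mathbb P\{\sigma_{\min}(W_{11})\ge1/k\}=(1-k^{-2})^{d(n-d)}. \tag{4.1}
$$

We claim that, with probability at least $(1-k^{-2})^{\sum_{i<j}m_im_j}$, every leading block principal submatrix of $W$ has smallest singular value at least $2\epsilon_0:=k^{-\lceil\log_2k\rceil}$.

To see this, apply (4.1) at the middle block boundary. Multiplying $W$ on the right by $\operatorname{diag}(V_1,V_2)$, with independent Haar factors, preserves its law. Write $W_{11}=MQ'$ with $M$ lower triangular and $Q'$ unitary. A leading submatrix of $W_{11}V_1$ is the product of the corresponding leading submatrices of $M$ and $Q'V_1$. The first has smallest singular value at least $1/k$. Conditionally on $W$, the matrix $Q'V_1$ is Haar, so we can recurse on it.

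For boundaries past the middle, pass to the complementary trailing submatrices and argue in the same way with $W_{22}V_2$. The two recursions are conditionally independent, and the depth is $\lceil\log_2k\rceil$. This proves the claim, and the probability in it is at least $e^{-n^2/k^2}$.

Now take an $\epsilon_0$-net of the unitary group with at most $N=(3/\epsilon_0)^{2n^2}$ points, and draw $\lceil e^{n^2/k^2}(1+\log N)\rceil$ Haar matrices. By a union bound, some outcome is a list with the following property. For every unitary $W$, some member $\Omega$ makes all leading block principal submatrices of $W\Omega$ have smallest singular value at least $\epsilon_0$. An index into this list has negligible cost.

Such a matrix has a block LU factorization $W\Omega=M_0U_0$, with $M_0$ unit block lower triangular. The block columns of $U_0^{-1}$ come from inverses of leading submatrices, and the block rows of $U_0$ come from their Schur complements. Hence $U_0^{\pm1}$ have norm at most $2k/\epsilon_0$. So do $M_0^{\pm1}$, because $W\Omega$ is unitary.

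**Step 2: A graded triangular factor.** Let $A=W\Sigma V^*$ be a singular value decomposition. Choose $\Omega_1$ from the list so that $V^*\Omega_1=M_0U_0$ as above. Then

$$
A\Omega_1=(W\Sigma M_0\Sigma^{-1})\,\Sigma U_0 .
$$

The singular values are decreasing, so conjugation by $\Sigma$ does not increase the norm of any block of $M_0^{\pm1}$. Let $QU_1$ be a QR factorization of the factor in parentheses.

- For LSQR, put $U=U_1\Sigma U_0$, so that $A\Omega_1=QU$.
- For GMRES, apply Step 1 to $Q^*$ and take adjoints. This gives $\Omega$ for which $\Omega^*Q$ has a block LU factorization $MU_2$ with the same bounds. Put $U=U_2U_1\Sigma U_0$, so that $\Omega^*A\Omega_1=MU$.

In both cases $U$ is block upper triangular. For a number $\Gamma=\exp(O((\log k)^2))$ depending only on $k$,

$$
\|U_{ij}\|\le\Gamma e^{-\beta_i},\qquad\|(U^{-1})_{ij}\|\le\Gamma e^{\beta_j+\lambda},\qquad\|M\|\le\Gamma. \tag{4.2}
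$$

**Step 3: Keeping only a band.** Put $H=h^2$, $\gamma=(k^5\Gamma^2)^{-2}$, and

$$
z_j=\gamma^j\exp(-\beta_j-j\lambda/H).
$$

Then $\log(z_1/z_k)\le L+k\lambda/H+k\log(1/\gamma)=(1+o(1))L$.

Form $\tilde U$ by discarding the blocks $U_{ij}$ with $j-i\ge H$ and rounding those with $0\le j-i<H$ to accuracy $\gamma e^{-\beta_{i+H}-\lambda}$. Here $\beta_j=\beta_k$ for $j>k$. By (4.2), the cost is at most

$$
2m^2H\sum_i\big(\beta_{i+H}-\beta_i+\lambda+O(\log\Gamma)\big)=O(m^2H^2L)=O\Big(\frac{n^2L}{h^2\tau^2}\Big),
$$

which is negligible.

Let $F_0=Z^{-1}(\tilde U-U)U^{-1}Z$. This matrix is block upper triangular, and

$$
\|(F_0)_{ij}\|\le k\Gamma^2\gamma^{\max\{1,\,j-i\}}.
$$

For $j-i<H$, this follows from the rounding accuracy and $z_j/z_i\le\gamma^{j-i}$. For $j-i\ge H$, it follows from (4.2) and $z_j/z_i\le\gamma^{j-i}e^{\beta_i-\beta_j-\lambda}$.

Let $Y=\operatorname{diag}(\gamma^{j/2}I_{m_j})$, so that $\operatorname{cond}(Y)=\kappa^{o(1)}$. The matrices $F_0$, $YF_0Y^{-1}$, and $YMY^{-1}-I$ all have norm at most $k^{-3}$. Set $P_1^{-1}=\Omega_1\tilde U^{-1}Z$. Since $U\tilde U^{-1}Z=Z(I+F_0)^{-1}$, both formulas in the lemma follow. ∎

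### 4.4. Proof of Lemma 4.3

**Step 1: Block diagonalization.** Let $X_0=(I+E)Z(I+F)$, and let $B$ be block diagonal with $\|B-I\|<1/2$. We claim that $X_0B$ is similar to $Z\Phi(B)$, by a similarity of condition number at most 2. Here $\Phi(B)$ is block diagonal, depends holomorphically on $B$, and satisfies

$$
\|\Phi(B)-B\|=O(k^{-3}). \tag{4.3}
$$

Conjugation by $I+E$ turns $X_0B$ into $ZB'$, where $B'=(I+F)B(I+E)=B+O(k^{-3})$. The circles $|z-z_j|=3z_j/4$ bound disjoint discs, and $\|(zZ^{-1}-B)^{-1}\|\le4$ on each of them. Let $I_j$ be the $j$th block column of the identity. On the $j$th circle,

$$
z_j(z-ZB')^{-1}I_j=(zZ^{-1}-B')^{-1}I_j=(zZ^{-1}-B)^{-1}I_j+O(k^{-3}).
$$

Integrating around the circle, we find that the spectral projector $\Pi_j$ of $ZB'$ satisfies

$$
\Pi_jI_j=I_j+O(k^{-3}),\qquad z_j^{-1}ZB'\Pi_jI_j=I_jB_j+O(k^{-3}).
$$

The matrix $[\Pi_1I_1,\dots,\Pi_kI_k]$ is therefore $I+o(1)$. The ranks of the $\Pi_j$ sum to at most $n$, so each $\Pi_jI_j$ spans the range of $\Pi_j$. The claim follows with

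$$
\Phi_j=z_j^{-1}(I_j^*\Pi_jI_j)^{-1}I_j^*ZB'\Pi_jI_j .
$$

By Cauchy's estimate, $\Phi-\mathrm{id}$ is $O(k^{-3})$-Lipschitz on the ball $\|B-I\|\le1/4$.

**Step 2: LSQR.** Apply Step 1 with $X_0=(I+F^*)Z^2(I+F)$ and with $Z^2$ in place of $Z$. By the contraction principle, exactly one $B$ in the ball $\|B-I\|\le1/4$ satisfies $\Phi(B)=I$. This equation holds if and only if $X_0B$ is similar to $Z^2$. Since $X_0B^*$ is similar to $(X_0B)^*$, uniqueness implies that $B$ is Hermitian.

Round $B$ to a Hermitian block diagonal matrix $\tilde B$, to accuracy $\delta/10$. The cost is $\sum_jm_j^2(w+O(1))\le(1+o(1))n^2w/k$. Put $P^{-1}=P_1^{-1}\tilde B^{1/2}$. Then

$$
XX^*=QZ(I+F)\tilde B(I+F)^*ZQ^*.
$$

With $B$ in place of $\tilde B$, the eigenvalues would be exactly the $z_j^2$. The inequalities $(1-\delta/4)B\preceq\tilde B\preceq(1+\delta/4)B$ give the result.

**Step 3: GMRES, companion coordinates.** Let $h_j=h$ for a full block and $h_j=1$ for a short block. For square matrices $C_{j,1},\dots,C_{j,h_j}$ of order $m_j/h_j$, define

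$$
\mathcal C(C_j)=\begin{bmatrix}0&&&C_{j,h_j}\\ I&\ddots&&\vdots\\ &\ddots&0&C_{j,2}\\ &&I&C_{j,1}\end{bmatrix},\qquad B(C)=I+\frac1{8h}\operatorname{diag}(\mathcal C(C_j)).
$$

We call the index $a$ of $C_{j,a}$ its *level*, and we use the norm $\|C\|=\max_{j,a}\|C_{j,a}\|$. If $\|C\|<1$, then $\|\mathcal C(C_j)\|\le2h$. By (4.3),

$$
\Phi_j(B(C))=I+\frac1{8h}N_j',\qquad N_j'=\mathcal C(C_j)+O(hk^{-3}).
$$

Let $E_1$ consist of the first $m_j/h_j$ columns of the identity, and put

$$
K_j=[E_1,\ N_j'E_1,\ \dots,\ N_j'^{\,h_j-1}E_1].
$$

For an exact companion matrix, this would be the identity. Since $(3h)^{h+2}\le k$ for large $T$, we have $K_j=I+O(k^{-2})$. The matrix $K_j^{-1}N_j'K_j$ is again a companion matrix, say $\mathcal C(\Psi_j(C))$, with last block column $K_j^{-1}N_j'^{\,h_j}E_1$.

The map $\Psi$ is holomorphic on the unit ball, and $\|\Psi(C)-C\|=O(1/k)$. By Cauchy's estimate, $\Psi-\mathrm{id}$ is $\frac12$-Lipschitz on the ball $\|C\|\le1/2$.

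**Step 4: GMRES, rounding one level at a time.** Let $C^{(0)}$ solve $\Psi(C)=0$, by contraction. For $a=1,\dots,h$, obtain $C^{(a)}$ from $C^{(a-1)}$ as follows.

1. Keep the levels below $a$.
2. Round level $a$ to accuracy $\delta^a/4$, within the ball of radius $1/2$.
3. Choose the levels above $a$, by contraction, so that the corresponding levels of $\Psi$ vanish.

By the Lipschitz bound, the levels above $a$ move by at most $\frac12\|C^{(a)}-C^{(a-1)}\|$. Hence $\|C^{(a)}-C^{(a-1)}\|\le\delta^a/4$. Level $a$ of $\Psi(C^{(a-1)})$ is zero, so the final point $C=C^{(h)}$ satisfies

$$
\|\Psi_{j,a}(C)\|\le\frac32\sum_{b\ge a}\frac{\delta^b}4\le\delta^a .
$$

A full block costs $\sum_{a=1}^h2(m/h)^2(aw+O(1))=(1+o(1))m^2w$. Each of the $o(k)$ short blocks costs at most $(2+o(1))m^2w$. The total is $(1+o(1))n^2w/k$.

Conjugating $\mathcal C(\Psi_j(C))$ by $\operatorname{diag}(\delta I,\delta^2I,\dots,\delta^{h_j}I)$ makes every block have norm at most $\delta$. The conjugated matrix therefore has norm at most $2h\delta$. This similarity has condition number at most $e^{hw}=\kappa^{o(1)}$.

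Finally, set $P^{-1}=P_1^{-1}B(C)\Omega^*$. Since $Y$ commutes with $B(C)$,

$$
X=\Omega Y^{-1}\,X_0B(C)\,Y\Omega^* .
$$

Composing the similarities gives the stated form. ∎

### 4.5. Proof of Lemma 4.4

Put $\ell_j=\log(2x_{j+1}/x_j)$, so that $\sum_j\ell_j\le R$. Starting from $G_1=G$ and $D_0=0$, define

$$
d_j=\lceil G_j/w\rceil,\qquad D_j=D_{j-1}+d_j,\qquad G_{j+1}=G_j+\ell_jD_j .
$$

Let $p(z)=\prod_j(1-z/x_j)^{d_j}$. On the $j$th disc, we have $|1-z/x_i|\le1$ for $i>j$, and $|1-z/x_i|\le e^{\ell_i+\dots+\ell_{j-1}}$ for $i<j$. Therefore $\log|p|\le(G_j-G)-wd_j\le-G$ on that disc.

It remains to bound the degree $D_k$. Since $G_j\ge G$,

$$
d_j\le(1/w+1/G)\,G_j=\frac{\vartheta^2G_j}{kR}.
$$

Follow the vector $(D,\vartheta G/R)$ through the recursion. Each update of $D$ is dominated by a shear of size $\vartheta/k$, and the $j$th update of $G$ is a shear of size $\vartheta\ell_j/R$. A shear of size $a$ has norm $a/2+\sqrt{1+a^2/4}\le e^{a/2}$. The sizes sum to at most $2\vartheta$, and the initial vector has norm $G\vartheta/R$. The degree bound follows. ∎

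### 4.6. Proof of Theorem 4.1

Apply Lemma 4.2, and let $x_1<\dots<x_k$ be the numbers $z_j^\chi$ in increasing order. Lemma 4.4 applies with some $R=(\chi+o(1))L$, which we may take to be at least $L$.

Put $G=3L$, and choose $w$ so that $\vartheta=\tau-\log(3\tau)$. The polynomial $p$ then has degree at most $T$. Since $k=o(\tau^2)$,

$$
w=(1+o(1))\,kR/\tau^2 .
$$

In particular, $w\to\infty$ and $hw=O(h^4L/\tau)=o(L)$, so Lemma 4.3 applies. The total cost of the preconditioner is

$$
(1+o(1))\frac{n^2w}k=(\chi+o(1))\frac{n^2L}{\tau^2}.
$$

For LSQR, the spectral theorem gives $\|p(XX^*)\|\le\kappa^{-3}$. For GMRES, von Neumann's inequality on each block gives $\|p(X)\|\le\operatorname{cond}(S)\,\kappa^{-3}\le1/\kappa$. ∎

## References

[1] V. I. Arnold, *On matrices depending on parameters*, Russian Math. Surveys, 26 (1971).

[2] T. Carleman, *Sur une inégalité différentielle dans la théorie des fonctions analytiques*, C. R. Acad. Sci. Paris, 196 (1933).

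[3] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[4] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[5] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998).

[6] E. N. Epperly, A. Greenbaum, and Y. Nakatsukasa, *Stable algorithms for general linear systems by preconditioning the normal equations*, arXiv:2502.17767, 2025.

[7] P. J. Forrester, *Log-Gases and Random Matrices*, Princeton University Press, 2010.

[8] P. J. Forrester and J. Zhang, *Co-rank 1 projections and the randomised Horn problem*, arXiv:1905.05314, 2019.

[9] L. Jones and N. O'Connell, *Weyl chambers, symmetric spaces and number variance saturation*, ALEA, 2 (2006).

[10] M. Kieburg and H. Kösters, *Exact relation between singular value and eigenvalue statistics*, arXiv:1601.02586, 2016.

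[11] A. A. Klyachko, *Random walks on symmetric spaces and inequalities for matrix spectra*, Linear Algebra Appl., 319 (2000).

[12] L. Lazzarino, Y. Nakatsukasa, and U. Zerbinati, *Preconditioned normal equations for solving discretised partial differential equations*, arXiv:2502.17626, 2025.

[13] M. F. Murphy, G. H. Golub, and A. J. Wathen, *A note on preconditioning for indefinite linear systems*, SIAM J. Sci. Comput., 21 (2000).

[14] N. M. Nachtigal, S. C. Reddy, and L. N. Trefethen, *How fast are nonsymmetric matrix iterations?*, SIAM J. Matrix Anal. Appl., 13 (1992).

[15] L. Onsager, *Electrostatic interaction of molecules*, J. Phys. Chem., 43 (1939).

[16] S. Serra Capizzano and E. Tyrtyshnikov, *Any circulant-like preconditioner for multilevel matrices is not superlinear*, SIAM J. Matrix Anal. Appl., 21 (2000).
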